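# The Sample Cost of the Causal Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder-only Transformer encodes each in-context example once, using only the examples before it. Encoder-only next token prediction (ENTP) re-encodes every example at every step. How many examples is this extra computation worth? We answer this question for smooth Transformers without positional embeddings. On i.i.d. examples, an encoder and a decoder with the same weights converge to the same prediction, but the decoder has additional variance, which we compute exactly. We then introduce a task, $\operatorname{Chain}_m$, on which an $(m+1)$-layer encoder is statistically optimal. Every constant-depth decoder with small width, weights and logits has $\binom{2m}{m}-o(1)$ times the optimal risk or more, and this constant is attained. Finally, we show that a cache written with sliding-window attention recovers the sample efficiency of ENTP in linear time per token.

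## 1 Introduction

Causal attention makes generation cheap because stored keys and values never change. It also means that the hundredth example in a long prompt is always represented using only the first hundred examples.

Ewer et al. (2024) proposed ENTP, which drops the mask and reruns the model on every prefix. They showed that encoders and decoders realize different functions, using position-free models as witnesses in both directions. They noted that these two theorems concern exact equality on an unbounded domain. They also observed that ENTP has lower error in in-context linear regression.

This suggests a different comparison. Suppose that both architectures can solve a task given enough examples. We ask how many more examples the decoder needs. Our results are as follows.

**The Same Weights with and without the Mask.** We decompose an example's influence according to how many other examples relay it to the query. The mask multiplies the variance of the part relayed $k$ times by $\binom{2k}{k}$. Removing the mask never increases the asymptotic variance.

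**A Lower Bound for All Small Decoders.** Different weights or extra layers do not repair the loss. On $\operatorname{Chain}_m$, the best small position-free decoder has $\binom{2m}{m}\approx 4^m/\sqrt{\pi m}$ times the risk of the best predictor, and ENTP matches the best predictor. This is an average-case result for a finite vocabulary, and it already holds at polynomial context length.

**Matching ENTP with a Cache.** Ewer et al. ask for an efficient variant of ENTP that keeps its advantages. For sample efficiency on i.i.d. contexts, we give one that uses the encoder's own weights.

## 2 Related Work

**Separations between Encoders and Decoders.** Chen, Peng and Wu (2024) prove an unconditional separation in model size for worst-case function composition. The closest statistical result is that of Ding et al. (2024). For a particular linear-attention construction, they show that increasing depth leads a prefix model to least squares and a causal model to online gradient descent. We keep the depth fixed, where the two models have the same limit. Our lower bound ranges over the decoder's weights and has a sharp constant.

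**Position Bias and Fluctuations.** Causal attention favors early tokens (Wu et al., 2025). Chowdhury (2026) derives the profile $(\log 1/s)^k/k!$ for iterated uniform causal attention, and we use this profile. Duerinckx, Geshkovski and Rossi (2026) obtain a mean-field limit and leading correlations for a causal model on the circle. Unmasked fluctuations are studied in arXiv:2612.11871. Our contribution is to turn the profile into a variance formula for general smooth weights, and to prove that on one task no small decoder avoids it.

**Ideas from Other Settings.** Our expansion uses the classical von Mises and Hoeffding methods, and the direction of the inequality in Theorem 4.1 agrees with the efficiency of plug-in estimators (van der Vaart, 1998). Uniformly averaging stale estimates causes a similar exponential loss in Q-learning, which Jin et al. (2018) avoid by favoring recent updates. Our remedy is analogous to Polyak–Juditsky averaging (1992). It resembles two-stream attention (Yang et al., 2019) and YOCO (Sun et al., 2024). The matrix product in our task comes from $k$-fold Forrelation (Aaronson and Ambainis, 2015).

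## 3 Preliminaries

**Encoders and Decoders.** Let $Z_1,\dots,Z_n$ be i.i.d. tokens from a distribution $\mu$ on a finite vocabulary. Put $N=n+1$, and let $Z_N=x$ be a fixed query. Given a token embedding $h_0$ and a row-stochastic $N\times N$ matrix $W$, an $L$-layer model computes

$$
\hat h_0^i=h_0(Z_i),\qquad 
\hat h_\ell^i=G_\ell\Big(\hat h_{\ell-1}^i,\ \sum_j W_{ij}\,\Phi_\ell(\hat h_{\ell-1}^i,\hat h_{\ell-1}^j)\Big).
$$

Its prediction is the first coordinate of $\hat h_L^N$.

For softmax attention, $\Phi_\ell$ lists $(e^{q\cdot k}v,\ e^{q\cdot k})$ for each head. The map $G_\ell$ divides numerators by denominators and applies the rest of the block. The **encoder** $\mathcal E$ uses $W_{ij}=1/N$. The **decoder** $\mathcal D$ uses $W_{ij}=\mathbf 1[j\le i]/i$. No model in this paper has positional embeddings.

**Model Size.** Let $S_0$ be the convex hull of the token embeddings, and set

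$$
M_\ell=\operatorname{conv}\Phi_\ell(S_{\ell-1}\times S_{\ell-1}),\qquad S_\ell=\operatorname{conv}G_\ell(S_{\ell-1}\times M_\ell).
$$

We assume that $\Phi_\ell$ and $G_\ell$ are smooth near these domains. For $\Lambda,d\ge2$, a model is **$\Lambda$-bounded to order $d$** if $\Lambda$ bounds all dimensions, all embedding entries, and all partial derivatives of $\Phi_\ell,G_\ell$ of orders $0,\dots,d$ on these domains.

For a fixed-depth softmax Transformer with GELU activations, $\Lambda$ is polynomial in the width, the largest weight, and the exponential of the largest absolute logit on these domains. We write $A\lesssim B$ for $A\le\Lambda^{O(1)}B$, with an exponent depending only on $L$ and $d$.

**Population States and Influences.** Replacing attention averages by expectations gives

$$
g_\ell(z)=\int\Phi_\ell[z,w]\,d\mu(w),\qquad h_\ell(z)=G_\ell(h_{\ell-1}(z),g_\ell(z)).
$$

Here $[z,w]$ denotes evaluation at $(h_{\ell-1}(z),h_{\ell-1}(w))$. Let $F(x,\mu)$ be the first coordinate of $h_L(x)$.

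With derivatives of $G_\ell$ evaluated at $(h_{\ell-1}(z),g_\ell(z))$, define

$$
\begin{aligned}
A_\ell(z)&=\partial_1G_\ell+\partial_2G_\ell\int\partial_1\Phi_\ell[z,w]\,d\mu(w),\\
B_\ell(z,y)&=\partial_2G_\ell\,\big(\Phi_\ell[z,y]-g_\ell(z)\big),\\
C_\ell(z,w)&=\partial_2G_\ell\,\partial_2\Phi_\ell[z,w].
\end{aligned}
$$

Starting from $\psi_{0,k}=\psi_{\ell,-1}=0$, set

$$
\psi_{\ell,k}(z,y)=A_\ell(z)\psi_{\ell-1,k}(z,y)+\mathbf 1[k=0]B_\ell(z,y)+\int C_\ell(z,w)\psi_{\ell-1,k-1}(w,y)\,d\mu(w). \tag{1}
$$

This is the influence of $y$ on $z$ that passes through $k$ intermediate examples. It has mean zero when $y\sim\mu$. By the chain rule, the derivative of $h_\ell(z)$ in the direction of a signed measure $\nu$ of total mass zero is

$$
\partial_\nu h_\ell(z)=\sum_k\int\psi_{\ell,k}(z,y)\,d\nu(y). \tag{2}
$$

Let $\psi_k$ be the first coordinate of $\psi_{L,k}$, and let $\psi=(\psi_0,\psi_1,\dots)$. The entries with $k\ge L$ vanish.

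## 4 Sample Efficiency of Encoder-only vs. Decoder-only Transformers

We first keep the weights fixed and change only the mask. Define

$$
Q(u)=\sum_{k,l}\binom{k+l}{k}u_ku_l=\sum_{j\ge0}\Big(\sum_k\binom kj u_k\Big)^2. \tag{3}
$$

The second equality is Vandermonde's identity. The linear forms on the right form a triangular system with unit diagonal, so $Q$ is positive definite. Put

$$
\sigma_{\mathcal E}^2=\int\Big(\sum_k\psi_k(x,y)\Big)^2d\mu(y),\qquad 
\sigma_{\mathcal D}^2=\int Q(\psi(x,y))\,d\mu(y).
$$

**Theorem 4.1.** *Fix the weights, $\mu$ and $x$. As $n\to\infty$,*

$$
n\,\mathbb E(\mathcal E-F)^2\to\sigma_{\mathcal E}^2,\qquad 
n\,\mathbb E(\mathcal D-F)^2\to\sigma_{\mathcal D}^2,\qquad 
n\,\mathbb E(\mathcal D-\mathcal E)^2\to\sigma_{\mathcal D}^2-\sigma_{\mathcal E}^2 .
$$

*Moreover, $\sigma_{\mathcal D}\ge\sigma_{\mathcal E}$, with equality exactly when $\psi_k(x,\cdot)=0$ on the support of $\mu$ for all $k\ge1$.*

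Thus the mask is free only when no first-order influence is relayed by other examples, as in a one-layer model.

The theorem follows from an expansion that covers several masks at once. Put $\delta_i=i^{-2/3}$. Call $W$ **admissible** if $W_{ij}\le\delta_i$ and $(W\delta)_i\le3\delta_i$ for all $i,j$. Both masks above are admissible, since $\sum_{j\le i}\delta_j\le3i^{1/3}$.

**Lemma 4.2.** *For admissible $W$, the prediction equals $F+Y+R$, where*

$$
Y=\sum_{j\le n}\sum_k(W^{k+1})_{Nj}\,\psi_k(x,Z_j),\qquad \mathbb EY=0,\qquad \|R\|_2\lesssim n^{-2/3}.
$$

*For the encoder, $\mathbb EY^2=(1+o(1))\sigma_{\mathcal E}^2/n$. For the decoder, $\mathbb EY^2=(1+o(1))\sigma_{\mathcal D}^2/n$. These $o(1)$ terms are bounded in terms of $n$ and $L$ alone.*

Both proofs are in Appendix A. So far, a decoder trained for the mask might still do better with other weights. The next section addresses this possibility.

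> **Finding 1:** *With the same weights, a decoder behaves to first order like ENTP plus uncorrelated noise.*

## 5 Task-Specific Analysis with $\operatorname{Chain}_m$

Let $V=4^{r^2}$. A *name* is one of the $V$ strings in $\{1,2,3,4\}^{r^2}$. Define

$$
H(a,b)=(-1)^{\#\{i\,:\,a_i=b_i\}}.
$$

This is a tensor power of a $4\times4$ Hadamard matrix, so $HH^\top=VI$.

An example is a token $(t,a,s)$. Its type $t\in\{1,\dots,m+1\}$ and name $a$ are uniform and independent. Given these, its sign $s\in\{\pm1\}$ has mean $\theta_t(a)$ if $t\le m$, and mean $\eta(a)$ if $t=m+1$. Call this distribution $\mu_{\theta,\eta}$. The query carries a name $x$, and the target is

$$
T=\frac{(P\eta)_x}{V},\qquad 
P=V^{-m}H\operatorname{diag}(\theta_1)H\cdots\operatorname{diag}(\theta_m)H .
$$

All parameters are drawn independently. The query is uniform, and each $\theta_t(a)$ is a uniform sign. Each $\eta(a)$ has density $\gamma^{-1}\cos^2(\pi u/2\gamma)$ on $[-\gamma,\gamma]$, where $\gamma=V^{-2m}$. The **risk** of a predictor is its mean squared error over the parameters and examples.

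In words, the first $m$ types specify a rotation, and the last type gives noisy measurements of the vector to be rotated. Since $PP^\top=V^{1-m}I$, for every $x$ we have

$$
\mathbb E_b\,P(x,b)^2=V^{-m}. \tag{4}
$$

**Theorem 5.1.** *Fix $m,L\ge1$, and put $\rho=(m+1)V^{-m}/n$. There is $c>0$ such that the following hold as $V\to\infty$, uniformly over $n\ge V^{6m}$.*

1. *Every predictor has risk at least $(1-o(1))\rho$.*
2. *Some $(m+1)$-layer softmax Transformer has risk $(1+o(1))\rho$ as an encoder and $\big(\binom{2m}m+o(1)\big)\rho$ as a decoder. Its logits lie in $[-1,1]$, and it is $V^{o(1)}$-bounded to order $m+2$.*
3. *Every $L$-layer decoder that is $V^c$-bounded to order $m+2$ has risk at least $\big(\binom{2m}m-o(1)\big)\rho$. Its weights may depend on $n$.*

Since $\rho$ is proportional to $1/n$, the ratio of risks is also a ratio of sample sizes. It is $2$ for a two-layer encoder, $6$ for three layers, and $252$ for six layers. The competing decoder may have any constant depth and may be polynomially larger than the encoder.

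The main step is to show that useful influence must be relayed exactly $m$ times. For an arbitrary model, evaluate $\psi_k$ at $\mu_{\theta,0}$ and put

$$
\varphi_k(x,b)=\frac{\psi_k(x,(m+1,b,+1))-\psi_k(x,(m+1,b,-1))}{2(m+1)} .
$$

**Lemma 5.2.** *For a model that is $\Lambda$-bounded to order $m+2$:*

*(a) With respect to the $\ell^1$ norm on $\mu$, the second derivative of $F$ and the Lipschitz constants of $\sigma_{\mathcal E}^2$ and $\sigma_{\mathcal D}^2$ are $\lesssim1$.*

*(b) For every $k\ne m$, we have $\big|\mathbb E_{\theta,x,b}[P(x,b)\varphi_k(x,b)]\big|\lesssim V^{-m-1/2}$.*

Appendix A proves this lemma and parts 1 and 2 of the theorem.

*Proof of Theorem 5.1, part 3.* Choose $c$ so that every factor hidden by $\lesssim$ is at most $V^{1/4}$. We may assume that the risk is at most $\binom{2m}m\rho$.

Let $\beta=F(x,\mu_{\theta,\eta})-T$. The remainder in Lemma 4.2 is $\lesssim V^{-m}n^{-1/2}$, hence $o(\sqrt\rho)$. Since $Y$ has mean zero given the parameters,

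$$
\text{risk}=\mathbb E\beta^2+(1+o(1))\,\mathbb E\sigma_{\mathcal D}^2/n+o(\rho). \tag{5}
$$

**Step 1: The total influence is nearly correct.** Put $\Delta=\sum_k\varphi_k-P$. By (2), the derivative of $\beta$ in $\eta(b)$ at $\eta=0$ is $\Delta(x,b)/V$. Since $\|\mu_{\theta,\eta}-\mu_{\theta,0}\|_1\le\gamma$, Lemma 5.2(a) gives

$$
\Big|\beta-\beta|_{\eta=0}-\frac1V\sum_b\Delta(x,b)\eta(b)\Big|\lesssim\gamma^2.
$$

The $\eta(b)$ are independent and centered, with variance $\Theta(\gamma^2)$. Also $\mathbb E\beta^2=O(\rho)$ by (5). Therefore

$$
(\mathbb E\Delta^2)^{1/2}\lesssim\frac{\sqrt V}{\gamma}\big(\sqrt\rho+\gamma^2\big)\lesssim V^{-(m+1)/2}.
$$

By (4) and Cauchy–Schwarz, $\sum_k\mathbb E[P\varphi_k]=(1+o(1))V^{-m}$. Lemma 5.2(b) now yields

$$
\mathbb E[P\varphi_k]=\big(\mathbf 1[k=m]+o(1)\big)V^{-m}. \tag{6}
$$

**Step 2: This forces a large variance.** By Lemma 5.2(a), setting $\eta=0$ changes $\sigma_{\mathcal D}^2$ by $o(V^{-m})$. Keep only the tokens of type $m+1$, and use $\frac12(Q(u)+Q(v))\ge Q(\frac{u-v}2)$. This gives

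$$
\mathbb E\sigma_{\mathcal D}^2\ge(m+1)\,\mathbb EQ(\varphi)-o(V^{-m}).
$$

Let $\mathbf e_m$ be the coordinate vector with index $m$. Expanding $Q(\varphi-P(x,b)\mathbf e_m)\ge0$ and applying (4) and (6), we obtain

$$
\mathbb EQ(\varphi)\ge2\sum_k\binom{k+m}{m}\mathbb E[P\varphi_k]-\binom{2m}m\mathbb E[P(x,b)^2]
=\Big(\binom{2m}m+o(1)\Big)V^{-m}.
$$

Substitution into (5) completes the proof. ∎

*Remark 5.3.* Some size restriction is necessary. A one-layer decoder of width $O(mV)$ can collect all token frequencies and evaluate the target on them, and the mask costs nothing in one layer. Prepending a fixed start token, however, does not affect the theorem. In the proof of Lemma 4.2, position $1$ is then set aside along with position $N$.

> **Finding 2:** *Neither new weights nor a constant number of extra layers let a small position-free decoder beat the factor $\binom{2m}{m}$.*

## 6 Time and Sample Complexity Comparisons

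The decoder loses efficiency because early examples are reused too often. We can balance their use by limiting what each cached token sees.

Let $\omega_i=\lceil i^{2/3}\rceil$. In the **windowed model** $\mathcal W$, row $i<N$ of the mask is uniform on $\{i-\omega_i+1,\dots,i\}$. Row $N$ is uniform on all positions. This mask is admissible because $\delta$ is decreasing.

The state at a position $i<N$ depends neither on $N$ nor on later tokens. We can therefore process each arriving token twice: once with full attention to make a prediction, and once with its window to extend the cache. Both passes take $O(n)$ time at fixed model size.

**Theorem 6.1.** *With the same weights, $\|\mathcal W-\mathcal E\|_2\lesssim n^{-2/3}$ for every $\mu$ and $x$. In particular, $\mathcal W$ has asymptotic variance $\sigma_{\mathcal E}^2$.*

The proof is in Appendix A. For the weights in Theorem 5.1, this difference is $o(\sqrt\rho)$, which gives the last column of Table 1.

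| | ENTP | Best small decoder | Windowed model |
|---|---|---|---|
| Time per token | $O(n^2)$ | $O(n)$ | $O(n)$ |
| Append-only cache | No | Yes | Yes |
| Limiting risk divided by $\rho$ | $1$ | $\binom{2m}{m}$ | $1$ |

*Table 1: Position-free models on $\operatorname{Chain}_m$. Time bounds omit the model size.*

> **Finding 3:** *Writing the cache through a window and reading it globally recovers the sample efficiency of ENTP.*

## 7 Discussion

The causal mask has a statistical cost even when it leaves the limiting prediction unchanged. On $\operatorname{Chain}_m$, the cost is exponential in the number of relays. The order of the examples carries no information about this task, yet treating recent examples differently removes the loss.

The results have limits. They assume i.i.d. examples, fixed depth and smooth layers, and the lower bound uses long contexts, weak signals and moderate logits. They do not cover hard attention or trainable positional embeddings, so they do not by themselves explain the experiments of Ewer et al. It remains open which positional schemes remove the loss, and whether training finds such a solution.

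## A Notation and Deferred Proofs

### A.1 Notation

- $|\cdot|$ is the Euclidean norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random vector $X$.
- $e_\ell^i=\hat h_\ell^i-h_\ell(Z_i)$ is the error in a state.
- $J_\ell^{il}(z,y)=\sum_k(W^{k+1})_{il}\,\psi_{\ell,k}(z,y)$.
- $\overline W=W+\dots+W^L$. Its rows sum to $L$. For admissible $W$, we have $(W^{k+1})_{il}\le(W^k\delta)_i\le3^k\delta_i$, so $\overline W_{il}\lesssim\delta_i$.

### A.2 Proof of Lemma 4.2

We prove by induction on $\ell$ that, for all $i$,

$$
\|e_\ell^i\|_4\lesssim\delta_i^{1/2},\qquad 
\Big\|e_\ell^i-\sum_{l\le n}J_\ell^{il}(Z_i,Z_l)\Big\|_2\lesssim\delta_i. \tag{7}
$$

Both quantities vanish at $\ell=0$. The case $\ell=L$, $i=N$ is the required expansion.

**Sampling error.** For any function $f$ with $|f|\lesssim1$,

$$
\Big\|\sum_jW_{ij}\Big(f(Z_i,Z_j)-\int f(Z_i,w)\,d\mu(w)\Big)\Big\|_4\lesssim\delta_i^{1/2}. \tag{8}
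$$

Indeed, the terms $j\in\{i,N\}$ contribute $\lesssim\delta_i$. Given $Z_i$, the others are independent and centered. Their sum has fourth moment $\lesssim(\sum_jW_{ij}^2)^2\le\delta_i^2$.

By (8) and the Lipschitz bound on $\Phi_\ell$, the attention average at position $i$ differs from $g_\ell(Z_i)$ in $L^4$ by

$$
\lesssim\delta_i^{1/2}+\|e_{\ell-1}^i\|_4+\sum_jW_{ij}\|e_{\ell-1}^j\|_4\lesssim\delta_i^{1/2}.
$$

The last step uses Jensen's inequality and $W\delta\le3\delta$. Applying $G_\ell$ proves the first bound in (7).

**Linearization.** Expand $\Phi_\ell$ and $G_\ell$ to first order. The $L^4$ bounds and $W\delta\le3\delta$ make the quadratic remainders $\lesssim\delta_i$ in $L^2$. By (8) and Hölder's inequality, replacing the coefficient $\sum_jW_{ij}\partial_1\Phi_\ell[Z_i,Z_j]$ by its population value has the same cost. Thus, up to an $L^2$ error $\lesssim\delta_i$,

$$
e_\ell^i=A_\ell(Z_i)e_{\ell-1}^i+\sum_{l\le n}W_{il}B_\ell(Z_i,Z_l)+\sum_jW_{ij}C_\ell(Z_i,Z_j)e_{\ell-1}^j .
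$$

Substitute the induction hypothesis, at a further cost $\lesssim\delta_i+(W\delta)_i$. By (1), the result differs from $\sum_lJ_\ell^{il}(Z_i,Z_l)$ by $\sum_j\sum_{l\le n}W_{ij}\zeta_{jl}$, where

$$
\zeta_{jl}=C_\ell(Z_i,Z_j)J_{\ell-1}^{jl}(Z_j,Z_l)-\int C_\ell(Z_i,w)J_{\ell-1}^{jl}(w,Z_l)\,d\mu(w).
$$

We have $|\zeta_{jl}|\lesssim\overline W_{jl}$. The terms with $j\in\{i,N\}$ therefore total $\lesssim\delta_i$. Those with $l\in\{i,j\}$ total $\lesssim(W\delta)_i\lesssim\delta_i$.

Given $Z_i$, every remaining $\zeta_{jl}$ is centered separately in $Z_j$ and in $Z_l$. Two such terms are orthogonal unless they have the same unordered pair of indices. Their weighted sum has second moment

$$
\lesssim\sum_{j,l}W_{ij}^2\overline W_{jl}^2\lesssim\delta_i(W\delta)_i\lesssim\delta_i^2.
$$

This proves (7).

**Variances.** The summands of $Y$ at different positions are independent and centered. For the encoder, $W^k=W$, so $\mathbb EY^2=n\sigma_{\mathcal E}^2/N^2$. For the decoder,

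$$
N(W^{k+1})_{Nj}=\sum_{N\ge i_1\ge\dots\ge i_k\ge j}\frac1{i_1\cdots i_k}.
$$

At $j=\lceil sN\rceil$, this Riemann sum converges to $(\log1/s)^k/k!$ and is at most $(1+\log1/s)^k$. Dominated convergence gives

$$
N\sum_{j\le n}(W^{k+1})_{Nj}(W^{l+1})_{Nj}\ \to\ \int_0^1\frac{(\log1/s)^{k+l}}{k!\,l!}\,ds=\binom{k+l}k. \tag{9}
$$

The limiting $L\times L$ matrix is positive definite. Entrywise convergence therefore gives a uniform relative error $o(1)$ in the associated quadratic forms. ∎

### A.3 Proof of Theorem 4.1

Lemma 4.2 gives the first two limits. The encoder assigns weight $1/N$ to every example. Hence (9), with $l=0$, shows that $n$ times the covariance of the two linear terms tends to $\sum_{k,l}\int\psi_k\psi_l\,d\mu=\sigma_{\mathcal E}^2$. This gives the third limit.

The $j=0$ term of (3) integrates to $\sigma_{\mathcal E}^2$. By triangularity, all the other terms vanish exactly when $u_k=0$ for every $k\ge1$. ∎

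### A.4 Proof of Lemma 5.2

A *diagram* is a tree whose vertices are token variables, together with the following factors:

- Each edge $(z,w)$ carries a coordinate of a partial derivative of some $\Phi_\ell$, evaluated at $[z,w]$.
- Each vertex $z$ may carry coordinates of partial derivatives of the maps $G_\ell$, evaluated at $(h_{\ell-1}(z),g_\ell(z))$.

Derivatives of order zero are allowed. Some vertices are *free*. The value of the diagram is the product of its factors, with all other vertices integrated independently against $\mu$.

**Claim.** *Let $0\le j\le m+1$, and let $\nu_1,\dots,\nu_j$ have total mass zero. Up to a term independent of $y$,*

$$
\partial_{\nu_1}\cdots\partial_{\nu_j}\psi_k(x,y)=\int U(x,w_1,\dots,w_j,y)\,d\nu_1(w_1)\cdots d\nu_j(w_j),
$$

*where $U$ is a sum of $\lesssim1$ diagrams. Each has $O(1)$ factors, all of derivative order at most $j+1$, and has $x$ and $y$ at distance exactly $k+1$.*

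For $j=0$, we prove this for all coordinates of all $\psi_{\ell,k}$ by induction using (1). The part of $B_\ell$ that depends on $y$ is a single edge. Multiplication by $A_\ell$ adds a vertex factor and possibly a pendant integrated vertex. Integration against $C_\ell$ lengthens the path to $y$ by one edge.

By (2), $\partial_\nu h_\ell(z)$ is consequently a sum of diagrams with free vertices $z,w$, integrated against $d\nu(w)$. The same is true of

$$
\partial_\nu g_\ell(z)=\int\Phi_\ell[z,w]\,d\nu(w)+\int\big(\partial_1\Phi_\ell[z,v]\,\partial_\nu h_{\ell-1}(z)+\partial_2\Phi_\ell[z,v]\,\partial_\nu h_{\ell-1}(v)\big)\,d\mu(v).
$$

Now differentiate any diagram by the product rule. Differentiating a copy of $\mu$ makes one integrated vertex free. Differentiating a factor raises its order by one and attaches, at a single vertex, a tree containing the new free vertex. Both operations preserve the tree structure and all existing distances. Each sum over coordinates has at most $\Lambda$ terms. This proves the claim.

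**Part (a).** Since $\psi_k$ is centered, it equals its diagram sum minus the $\mu$-average of that sum over $y$. The cases $j=0,1$ show that $\psi_k$ is bounded and Lipschitz in $\mu$, with constants $\lesssim1$. Part (a) follows from (2) and the definitions of the variances.

**Part (b).** Write $a_0=x$, $a_{m+1}=b$, and $p(a)=\prod_{t=0}^mH(a_t,a_{t+1})$. Then

$$
P(x,b)=\mathbb E_{a_1,\dots,a_m}\Big[p(a)\prod_{t=1}^m\theta_t(a_t)\Big]. \tag{10}
$$

Allow the entries of $\theta$ to range over $[-1,1]$. The measure $\mu_{\theta,0}$ is affine in $\theta$. Its derivative in $\theta_t(a_t)$ assigns mass $\pm1/(2(m+1)V)$ to the tokens $(t,a_t,\pm1)$. Terms independent of $y$ cancel in $\varphi_k$, so the claim gives

$$
\frac{\partial^m\varphi_k(x,b)}{\partial\theta_1(a_1)\cdots\partial\theta_m(a_m)}=V^{-m}U_\theta(a).
$$

Here $U_\theta$ is a sum of $\lesssim1$ diagrams with bounded coefficients. In each term, the free vertices have fixed types and signs, and have names $a_0,\dots,a_{m+1}$. Differentiating once more shows that $U_\theta(a)$ has Lipschitz constant $\lesssim1$ in $\mu_{\theta,0}$.

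For a uniform sign $s$, the expectation $\mathbb E[sf(s)]$ equals the average of $f'$ over $[-1,1]$. Apply this identity to the $m$ entries $\theta_t(a_t)$. Changing these entries moves $\mu_{\theta,0}$ by $O(1/V)$ in $\ell^1$. Hence

$$
\Big|\mathbb E_\theta\Big[\varphi_k\prod_t\theta_t(a_t)\Big]-V^{-m}\,\mathbb E_\theta U_\theta(a)\Big|\lesssim V^{-m-1}.
$$

By (10), it remains to prove $|\mathbb E_a[p(a)U_\theta(a)]|\lesssim V^{-1/2}$ for each fixed $\theta$.

Consider one diagram. If every consecutive pair of free vertices were adjacent, the unique path from the first to the last would have $m+1$ edges. This would force $k=m$. So the vertices with names $a_t,a_{t+1}$ are nonadjacent for some $t$.

Fix all other names and all integrated vertices. The integrand, including $p(a)$, now has the form $f_1(a_t)H(a_t,a_{t+1})f_2(a_{t+1})$, where $f_1$ and $f_2$ are pointwise $\lesssim1$. Since $H$ has operator norm $\sqrt V$, the average over $a_t,a_{t+1}$ is $\lesssim V^{-1/2}$ in absolute value. Averaging over the fixed variables and summing over diagrams finishes the proof. ∎

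### A.5 Proof of Theorem 5.1, Parts 1 and 2

**Part 1.** We use the van Trees inequality (Gill and Levit, 1995). Suppose a scalar parameter of a smooth family has an absolutely continuous prior density that vanishes at the endpoints of its interval. Then every estimator has mean squared error at least $1/(\mathbb EI+I_0)$. Here $I$ and $I_0$ are the Fisher informations of the data and of the prior.

Given a predictor, evaluate it on all queries to obtain a vector $\hat T$. Reveal $\theta$, and set $\hat\eta=VP^{-1}\hat T$. Since $P^\top P=V^{1-m}I$, the risk equals $V^{-m-2}\sum_b\mathbb E(\hat\eta(b)-\eta(b))^2$.

Fix $b$ and condition on all parameters other than $\eta(b)$. Then

$$
I\le\frac{n}{(m+1)V(1-\gamma^2)},\qquad I_0=\frac{\pi^2}{\gamma^2}=o(n/V).
$$

Each of the $V$ terms is therefore at least $(1-o(1))(m+1)V/n$. This proves part 1.

**Part 2: Construction.** Split each name into $r$ blocks of $r$ symbols. Let $H_i(a,b)$ be the sign contributed by block $i$, so that $H(a,b)=\prod_iH_i(a,b)$. Put

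$$
\lambda(a,b)=r^{-2}\sum_{i=1}^rH_i(a,b).
$$

This is a query–key inner product in dimension $r4^r$, obtained by one-hot encoding each block of $a$.

The quantity $e^\lambda$ takes $r+1$ values in $[1/e,e]$, spaced by $\Omega(r^{-2})$, and it determines $H$. Lagrange interpolation gives

$$
H(a,b)=\sum_{j=0}^r\alpha_je^{j\lambda(a,b)},\qquad|\alpha_j|\le r^{O(r)}.
$$

By symmetry, $\kappa_j=\mathbb E_b\,e^{j\lambda(a,b)}$ does not depend on $a$.

Each state stores its query and key features and the coordinates $\chi_t=(m+1)s\,\mathbf 1[\text{type}=t]$ for $1\le t\le m+1$. These coordinates vanish on the query token, which is marked by an indicator $\chi_0$. All these features are copied between layers. The output coordinate $v$ starts at $\chi_{m+1}$.

The layers are indexed by $t=m,m-1,\dots,0$, in that order. Head $j$ computes the softmax average $o_j$ of $v$ with logits $j\lambda\in[-1,1]$. The layer then applies the bilinear update

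$$
v\leftarrow\chi_t\sum_{j=0}^r\alpha_j\kappa_j\,o_j.
$$

This model is $r^{O(r)}=V^{o(1)}$-bounded to order $m+2$.

Names are uniform under $\mu_{\theta,\eta}$, so the population denominator of head $j$ is $\kappa_j$. At a token with name $a$, the sum over heads therefore equals $\int H(a,a(w))v(w)\,d\mu(w)$, where $a(w)$ is the name of $w$. Iterating gives $F=T$ exactly.

**Part 2: Risk.** First take $\eta=0$. All population head outputs vanish, and $v=0$ after the first layer. Only the coordinate $v$ has nonzero influence. In this coordinate,

$$
B_1(z,y)=\chi_m(z)H(a(z),a(y))\chi_{m+1}(y),
$$

and $B_\ell=0$ for $\ell>1$. The $(v,v)$ entry of $A_\ell$ is zero. In the layer indexed by $t$, the $(v,v)$ entry of $C_\ell(z,w)$ is $\chi_t(z)H(a(z),a(w))$. Recursion (1) yields

$$
\psi_m(x,y)=P(x,a(y))\,\chi_{m+1}(y),\qquad\psi_k=0\quad(k\ne m).
$$

By (4), $\sigma_{\mathcal E}^2=(m+1)V^{-m}$ and $\sigma_{\mathcal D}^2=\binom{2m}m\sigma_{\mathcal E}^2$.

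For any $\eta\in[-\gamma,\gamma]^V$, Lemma 5.2(a) shows that these variances change by at most $V^{o(1)}\gamma=o(V^{-m})$. The remainder in Lemma 4.2 is $o(\sqrt\rho)$. Both risk formulas follow. ∎

### A.6 Proof of Theorem 6.1

Let $\tau=\mathbf 1^\top W$ be the vector of column sums of the windowed mask. Put $I_j=\{i\ge j:i-j<\omega_i\}$, so that

$$
\tau_j=\frac1N+\sum_{i\in I_j,\ i<N}\frac1{\omega_i}.
$$

For $i\in I_j$ we have $i-j<i^{2/3}$. Hence $i-j=O(j^{2/3})$ and $j^{2/3}\le\omega_i\le j^{2/3}+O(j^{1/3})$. The size of $I_j$ lies between $\omega_j$ and $\max_{i\in I_j}\omega_i$.

It follows that $\tau_j=O(1)$ for all $j$. Moreover, $\tau_j=1+O(j^{-1/3})$ except at the last $O(N^{2/3})$ positions. Thus $|\tau-\mathbf 1^\top|=O(N^{1/3})$.

The row and column sums of $W$ are bounded, so its operator norm is $O(1)$. Row $N$ of $NW^{k+1}$ equals $\mathbf 1^\top W^k$, and

$$
|\mathbf 1^\top W^k-\mathbf 1^\top|=\Big|\sum_{t<k}(\tau-\mathbf 1^\top)W^t\Big|=O(N^{1/3}).
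$$

For the encoder, the corresponding row is $\mathbf 1^\top$. By independence and centering, the linear terms of the two models in Lemma 4.2 differ in $L^2$ by $\lesssim N^{1/3}/N$. Both remainders are also $\lesssim n^{-2/3}$. ∎
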